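\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\PP}{\mathrm{P}}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M^*}
\newcommand{\cT}{\mathcal T}
\newcommand{\cE}{\mathcal E}

\title{How Many Sample Splits Does Polygenic Signal Detection Need?\\ Sharp Thresholds for Merged P-values}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}
A polygenic association test can learn its weights on a fixed fraction of the sample, test on the remainder, repeat this $m$ times, and merge the p-values without modelling their dependence. We determine how large $m$ must be for such a test to detect what the full sample can detect. For $J$ independent variants with rare and weak effects, the detectable region divides into three parts. In the first, one split suffices. In the second, $J^{\kappa^*+o(1)}$ splits are necessary and sufficient. In the third, $\exp(J^{\lambda^*+o(1)})$ splits are necessary and sufficient for polygenic score tests, and quadratic tests also need $\exp(J^c)$ splits for some $c>0$. Both $\kappa^*$ and $\lambda^*$ are explicit. The lower bounds hold for every learning algorithm and every merging rule that is valid under arbitrary dependence. The upper bounds are attained by the harmonic mean and Cauchy combinations. With even splits, $J^{3-2\sqrt2+o(1)}$ repetitions reach the optimal detection boundary when fewer than $J^{1/4}$ variants are associated, but no polynomial number does so when between $J^{1/4}$ and $J^{1/2}$ are.
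\\[0.4cm]
{\it Keywords}: Cauchy combination; Detection boundary; Merging p-values; Polygenic risk score; Sample splitting.

\section{Introduction}

Polygenic tests look for association that is spread over many genetic variants. The polygenic risk score test (International Schizophrenia Consortium, 2009) estimates weights in a training sample and evaluates the weighted score in an independent testing sample. It remains valid whatever algorithm produces the weights. In return, its result depends on the split, and neither stage sees all the data.

Zhao and Sun (2020) addressed the first drawback by repeating the split and merging the p-values of linear and quadratic statistics with the Cauchy method of Liu and Xie (2020). For the second, they compared signal-to-noise ratios in one split and argued that selection and weighting may offset the smaller sample. Their work leaves open whether repetition can restore the power of the full sample, and how many repetitions this would take.

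The validity of merged p-values has been studied in depth (Meinshausen et al., 2009; DiCiccio et al., 2020; Vovk and Wang, 2020; Vovk et al., 2022), as has the calibration of the Cauchy method for many inputs (Ota, 2026). Results on power mostly concern a particular learner. Cox (1975) analysed one split in which the largest training mean is selected, and Vovk (2020) examined averages over such splits numerically. Guo and Romano (2017) and Chakraborty et al.\ (2026) derived asymptotic power for one-time splitting in multiple testing. Dunn et al.\ (2023) studied the split likelihood ratio of Wasserman et al.\ (2020) averaged over many splits. Guo and Shah (2025) showed that calibrating against the joint law of the splits can recover power that conservative merging loses. We know of no earlier result that gives the number of splits required by the best learner and the best merging rule.

In this paper we find that number for rare and weak effects, the standard benchmark for global tests (Ingster, 1997; Donoho and Jin, 2004), including genetic ones (Wu et al., 2014). Repetition does restore the full-sample detection boundary. It does so at a small polynomial cost for the signals that a full-sample Bonferroni test can detect. Where both the Bonferroni test and a single split fail, the cost is stretched exponential.

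Section \ref{methods} defines the procedures and states the thresholds. Section \ref{application} applies them to the double Cauchy test of Zhao and Sun (2020), and Section \ref{discussion} describes their limits. All proofs are in the Supplementary Material at the end of the paper.

\section{Methods}\label{methods}

\subsection{Notations}

Consider $n$ independent individuals with outcomes $Y_i\sim\mathrm{Bernoulli}(1/2)$ and standardized predictors $G_i\mid Y_i\sim N\{(2Y_i-1)\mu/\sqrt n,\,I_J\}$. This is a case-control logistic model with coefficient vector $2\mu/\sqrt n$. The score contributions $\xi_i=(2Y_i-1)G_i$ are independent $N(\mu/\sqrt n,I_J)$ vectors.

Fix a training fraction $\tau\in(0,1)$ with $\tau n$ an integer. A split is a set $\mathcal D$ of $\tau n$ individuals. The full, training and testing scores are
\[
X=\frac{\sum_i\xi_i}{\sqrt n},\qquad U=\frac{\sum_{i\in\mathcal D}\xi_i}{\sqrt{\tau n}},\qquad V=\frac{\sum_{i\notin\mathcal D}\xi_i}{\sqrt{(1-\tau)n}},
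\]
so that $X=\sqrt\tau\,U+\sqrt{1-\tau}\,V$. We write $N$ for a standard normal variable or vector, and $\phi$, $\Phi$ and $\bar\Phi=1-\Phi$ for the normal density, distribution and tail functions.

Under the null law $\PP_0$, $\mu=0$. Under the alternative $\PP_1$, each variant belongs to the associated set $\cM$ independently with probability $\epsilon$, and $\mu=A1_{\cM}$, where
\[
\epsilon=J^{-\beta},\qquad A=\sqrt{2r\log J},\qquad 1/2<\beta<1,\quad r>0 .
\]
Limits are taken as $J\to\infty$ with $(\beta,r,\tau)$ fixed. Put
\[
\rho_B(\beta)=(1-\sqrt{1-\beta})^2,\qquad
\rho^*(\beta)=\begin{cases}\beta-1/2,&\beta\le3/4,\\ \rho_B(\beta),&\beta>3/4.\end{cases}
\]
With the full sample, consistent detection is possible if $r>\rho^*(\beta)$ and impossible if $r<\rho^*(\beta)$. The Bonferroni test has the boundary $\rho_B\ge\rho^*$ (Ingster, 1997; Donoho and Jin, 2004).

\subsection{Repeated sample splitting and merged p-values}

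A \emph{procedure} consists of $m$ splits, chosen independently of the data, and a learner for each. Splits may be random, deterministic or repeated. The learner for split $s$ sees $\cT_s$, which comprises the split, the training data and any external randomness. It returns a non-constant statistic
\begin{equation}\label{eq:F}
F_s(v)=w^Tv+v^TRv,\qquad R\text{ positive semidefinite},
\end{equation}
where $w$ and $R$ are arbitrary functions of $\cT_s$. The p-value $p_s$ is the upper tail probability of $F_s(N)$, given $\cT_s$, at $F_s(V_s)$. We speak of a \emph{score test} if $F_s(v)$ is $w^Tv$ or $(w^Tv)^2$. This is the one- or two-sided polygenic risk score test. The class (\ref{eq:F}) also contains the statistics $T_\gamma$ of Zhao and Sun (2020).

A \emph{merging rule} of level $\alpha$ is a test based on $(p_1,\ldots,p_m)$ that rejects with probability at most $\alpha$ whenever every $p_s$ is a valid p-value, whatever their dependence. Examples are the Bonferroni, quantile and averaging rules. Two statistics of special interest are
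\[
T_h=\frac1m\sum_{s=1}^m\frac1{p_s},\qquad T_{dc}=\frac1m\sum_{s=1}^m\cot(\pi p_s).
\]
Nested Cauchy combinations with equal weights reduce to a single average, so $T_{dc}$ is the double Cauchy statistic when $m$ counts all the p-values combined.

We call a sequence of procedures \emph{powerless} if there are events $\Omega$ such that
\begin{equation}\label{eq:dom}
\PP_1(\Omega)\to1,\qquad \max_{s\le m}\ \sup_{0<t\le1}\ t^{-1}\PP_1(p_s\le t,\ \Omega)\le1+o(1).
\end{equation}
Thus the p-values remain asymptotically valid even though the null hypothesis is false. We call the sequence \emph{powerful} if $\PP_1\{T_h\ge J^\delta\log(2m)\}\to1$ for some $\delta>0$.

\begin{proposition}\label{prop}
(a) For a powerless sequence, every level-$\alpha$ merging rule has power at most $\alpha+o(1)$. Also $T_{dc}\le O_{\PP_1}\{\log(2m)\}$, the same bound as holds under $\PP_0$.

(b) The merged p-value $p_h=\{1+\log(mT_h)\}/T_h$ is valid under arbitrary dependence, and $p_h\to0$ in $\PP_1$-probability for a powerful sequence. If, in addition, no $F_s$ has a linear term, then $T_{dc}/\log(2m)\to\infty$ in $\PP_1$-probability.
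\end{proposition}

\subsection{The number of splits}

Apart from boundary curves, the detectable region consists of
\begin{align*}
\text{Region I:}&\quad \tau r>\rho^*(\beta);\\
\text{Region II:}&\quad \tau r<\rho^*(\beta),\quad r>\rho_B(\beta);\\
\text{Region III:}&\quad \tau r<\rho^*(\beta),\quad \rho^*(\beta)<r<\rho_B(\beta).
\end{align*}
All lower bounds below hold for every sequence of sample sizes. In the upper bounds, the splits are drawn independently and uniformly.

\begin{theorem}\label{thm1}
In Region I, a two-sided score test with $m=1$ is powerful.
\end{theorem}

For Region II, write $a=\sqrt r$, $x_0=(\beta+r)/(2a)$ and $x_1=a+\sqrt{1-\beta}$. Then $x_0<x_1$ if $r>\rho_B(\beta)$, and $x_0>x_1$ if $r<\rho_B(\beta)$. Define
\begin{equation}\label{eq:kappa}
\psi(x)=\frac{(1-\sqrt\tau x)^2}{1-\tau}+(x-a)^2-(1-\beta),\qquad \kappa^*=\min_{x_0\le x\le x_1}\psi(x).
\end{equation}
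The parabola $\psi$ has its vertex at $\sqrt\tau+(1-\tau)a$, where it equals $(1-\sqrt\tau a)^2-(1-\beta)$. Hence $\kappa^*>0$ in Region II.

\begin{theorem}\label{thm2}
Let $(\beta,r)$ lie in Region II.

(a) If $\kappa<\kappa^*$, every sequence of procedures with $m\le J^\kappa$ is powerless.

(b) If $\kappa>\kappa^*$, $m=\lceil J^\kappa\rceil$ and $n/\log^2J\to\infty$, the two-sided test of the single variant with the largest $|U_j|$ is powerful.
\end{theorem}

The learner in (b) is that of Cox (1975), and it needs no knowledge of $(\beta,r)$. The useful splits are those in which an associated variant only just wins the training stage, leaving the rest of its evidence for the testing stage. Throughout Region II,
\begin{equation}\label{eq:kmax}
\kappa^*\le\psi(x_1)<\frac{1-\sqrt\tau}{1+\sqrt\tau},
\end{equation}
and $\kappa^*$ tends to this bound as $r\downarrow\rho_B(\beta)$. For $\beta\ge3/4$, it is therefore exactly the exponent needed to reach the optimal boundary.

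In Region III we have $\beta<3/4$ and $r<1/4$, and two strategies compete. For the first, let $k_0\in(0,r)$ solve $\chi(k_0)=\beta-1/2$, where $\chi(k)=k\{1+\log(r/k)\}$, and put
\[
\lambda_1=\begin{cases}2k_0\log(1/\tau),&k_0\ge\tau r,\\ 2\beta-1-2\tau r,&k_0<\tau r.\end{cases}
\]
For the second, define $\sigma(y)=2ay-\tau r-\beta$ and
\[
\omega(y)=\max_{|x|\le1}\Big\{\frac{x^2-1}2-\frac{(x-y)^2}{1-\tau}\Big\}
=\begin{cases}-1/2+y^2/(1+\tau),&|y|\le(1+\tau)/2,\\ -(1-|y|)^2/(1-\tau),&|y|>(1+\tau)/2.\end{cases}
\]
As $y$ runs from $(1+\tau)a$ to $1-(1-\tau)a$, the difference $\omega-\sigma$ increases strictly from $\beta-1/2-r<0$ to $\beta+r-2a>0$. Let $y_*$ be its zero in this interval, and put
\[
\lambda_2=-\omega(y_*),\qquad \lambda^*=\min(\lambda_1,\lambda_2).
\]
Then $\lambda^*>0$ and $\lambda_2<1/2-(1+\tau)r$.

\begin{theorem}\label{thm3}
Let $(\beta,r)$ lie in Region III.

(a) If $\lambda<\lambda^*$, every sequence of procedures that uses score tests and has $m\le\exp(J^\lambda)$ is powerless.

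(b) If $\lambda>\lambda^*$, $m=\lceil\exp(J^\lambda)\rceil$ and $n\ge J^{2\lambda}$, there is a learner whose two-sided score tests are powerful.
\end{theorem}

As $r$ decreases to the optimal boundary $\beta-1/2$,
\begin{equation}\label{eq:lmax}
\lambda^*\to\min\big\{(2\beta-1)\log(1/\tau),\ \ 1/2-(1+\tau)(\beta-1/2)\big\}.
\end{equation}
There are fewer than $2^n$ distinct splits. So if $n\le J^\lambda$ with $\lambda<\lambda^*$, merging one score test from \emph{every} split is still powerless.

The last theorem covers the whole class (\ref{eq:F}). Define the \emph{influence} of variant $j$ as $\iota_j=(w_j^2+2\sum_iR_{ij}^2)/\mathrm{var}\{F_s(N)\mid\cT_s\}$. The influences sum to one.

\begin{theorem}\label{thm4}
Let $\tau r<\rho^*(\beta)$.

(a) If $r<\rho_B(\beta)$, there is $c>0$ such that every sequence of procedures with $m\le\exp(J^c)$ is powerless.

(b) For every $d>0$ there is $c>0$ such that the same conclusion holds without the condition $r<\rho_B(\beta)$, provided that, with $\PP_1$-probability tending to one, all influences in all splits are at most $J^{-d}$.
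\end{theorem}

Together, the theorems show that $\rho^*(\beta)/\tau$ is the exact boundary for one split, and indeed for $m=J^{o(1)}$ splits. For polynomially many splits the exact boundary is $\min\{\rho^*(\beta)/\tau,\rho_B(\beta)\}$.

\section{Application to the double Cauchy test}\label{application}

Take the training scores $U_j$ as the marginal effect estimates, and select the set $\mathcal M$ of the $J_2$ largest $|U_j|$. The statistics of Zhao and Sun (2020) are then $T_1=(\sum_{j\in\mathcal M}U_jV_j)^2$ and $T_\gamma=\sum_{j\in\mathcal M}U_j^{\gamma-2}V_j^2$, with $\gamma$ in a fixed finite set of positive even integers. Their implementation takes $J_2$ comparable to the sample size.

\begin{corollary}\label{cor}
Suppose that $J_2\ge J^d$ for some $d>0$ and that $\tau r<\rho^*(\beta)$. Then the procedure based on $T_1$ and the $T_\gamma$ is powerless for every polynomial number of splits. In Region II it becomes powerful, under the conditions of Theorem \ref{thm2}(b), once the p-value of the top training variant is added in each split.
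\end{corollary}

With a large selected set, repetition stabilizes the p-value but detects nothing beyond the boundary of the best single split. One additional p-value per split changes this. Table \ref{tab} evaluates the exponents at the three training fractions used by Zhao and Sun (2020).

\begin{table}[ht]
\centering
\caption{\label{tab}Exponents needed to reach the optimal boundary, from (\ref{eq:kmax}) and (\ref{eq:lmax}). The third column ignores factors $J^{o(1)}$ and is not a finite-sample guarantee.}\medskip
\begin{tabular}{ccccc}
$\tau$&$\kappa^*$, $\beta\ge3/4$&$J^{\kappa^*}$ at $J=10^6$&$\lambda^*$, $\beta=0.6$&$\lambda^*$, $\beta=0.7$\\[3pt]
1/3&0.268&41&0.220&0.233\\
1/2&0.172&11&0.139&0.200\\
2/3&0.101&4&0.081&0.162
\end{tabular}
\end{table}

\section{Discussion}\label{discussion}

The exponents vanish as $\tau\to1$, and the one-split boundary then approaches $\rho^*$. To first order, a larger training sample is therefore a much cheaper remedy than more splits. This comparison ignores constant and logarithmic factors, and so need not agree with simulations at moderate $J$.

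The model has independent Gaussian predictors and no covariates, and we do not treat linkage disequilibrium or $\beta\le1/2$. The lower bounds concern statistics of the form (\ref{eq:F}) and rules that do not model the dependence between splits. They do not apply to joint calibration, as in Guo and Shah (2025). For the Cauchy statistic they give the bound in Proposition \ref{prop}(a), not its rejection probability at a fixed nominal level. In Region III the exponent is exact for score tests. For general quadratic statistics we have shown only that it is positive and at most $\lambda^*$. Finally, the learners in Theorems \ref{thm1} and \ref{thm3} depend on $(\beta,r)$.

\appendix
\renewcommand{\thesection}{S\arabic{section}}
\section*{Supplementary Material}

\section{Preliminaries}

Write $\ell=\log J$, $t_J=\sqrt{2\ell}$, $A_1=\sqrt\tau A$, $A_2=\sqrt{1-\tau}A$ and $L_b(x)=\exp(bx-b^2/2)$. Then $L_A(X_j)=L_{A_1}(U_j)L_{A_2}(V_j)$. Constants $C$ may change from line to line, and $x\lesssim y$ means $x\le J^{o(1)}y$. All bounds are uniform over splits and learners.

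For split $s$, put $Z_s=\sqrt{1-\tau}\,U_s-\sqrt\tau\,V_s$, so that
\[
U_s=\sqrt\tau X+\sqrt{1-\tau}Z_s,\qquad V_s=\sqrt{1-\tau}X-\sqrt\tau Z_s .
\]
Given the splits, the $Z_s$ are jointly normal and independent of $(X,\mu)$, and each is standard. Two of them have cross-covariance $\varrho I_J$, where $\varrho=(|\mathcal D_s\cap\mathcal D_{s'}|-\tau^2n)/\{n\tau(1-\tau)\}$.

We use the following published results.
\begin{itemize}
\item[(F1)] For independent uniform splits, $\PP(|\varrho|>t)\le2e^{-nt^2/C}$ (Hoeffding, 1963). Given $\varrho$, and for $g\ge0$, $E\{g(Z_s)g(Z_{s'})\}\le\{Eg(N)^{1+|\varrho|}\}^{2/(1+|\varrho|)}$ (Nelson, 1973).
\item[(F2)] For convex $F$, the map $x\mapsto\Phi^{-1}[\PP\{F(N)\le x\}]$ is concave (Ehrhard, 1983). For a quadratic $F$ with $\mathrm{var}\,F(N)=1$, $\PP\{|F(N)-x|\le t\}\le C\sqrt t$ for all $x$ (Carbery and Wright, 2001).
\item[(F3)] A sum of independent centred Euclidean vectors, with norms at most $b$ and total variance at most $v$, has norm exceeding $x$ with probability at most $2\exp\{-x^2/(2v+2bx/3)\}$ (Pinelis, 1994).
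\item[(F4)] If independent variables $N_j'$ have densities bounded by $b$ and $|w|=1$, the density of $\sum_jw_jN_j'$ is bounded by $\sqrt2\,b$ (Rudelson and Vershynin, 2015).
\item[(F5)] If $\mathsf T$ is increasing and $\mathsf T(N)$ has density $g\phi$, then $E\{\mathsf T(N)-N\}^2\le2E\{g(N)\log g(N)\}$ (Talagrand, 1996). The right side is at most $2E\{g(N)-1\}^2$.
\end{itemize}

\begin{proof}[Proof of Proposition \ref{prop}]
For $x\ge1$, the event $T_h\ge x$ implies $m^{-1}\sum_s\min(1/p_s,mx)\ge x$. If the $p_s$ are valid, each summand has mean at most $1+\log(mx)$. Hence
\begin{equation}\label{eq:hm}
\PP(T_h\ge x)\le\{1+\log(mx)\}/x .
\end{equation}
The right side decreases in $x$, so $p_h$ is valid. Also $T_h=O_\PP\{\log(2m)\}$.

Let $1+\varepsilon_J$, with $0\le\varepsilon_J\to0$, be the bound in (\ref{eq:dom}). Toss an independent coin with success probability $1/(1+\varepsilon_J)$. Put $p_s'=p_s$ if $\Omega$ occurs and the coin succeeds, and $p_s'=1$ otherwise. The $p_s'$ are valid under $\PP_1$, and they all equal the $p_s$ with probability tending to one. This bounds the power of every merging rule. The bound on $T_{dc}$ follows from (\ref{eq:hm}) and
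\[
1/p-2/(1-p)\le\pi\cot(\pi p)\le1/p .
\]
For a powerful sequence, $p_h\to0$ by definition. If $F_s$ has no linear term, its sublevel sets are symmetric and convex. A mean shift cannot increase their Gaussian measure (Anderson, 1955), so $1-p_s$ is valid under $\PP_1$. Applying (\ref{eq:hm}) to the $1-p_s$ gives $\pi T_{dc}\ge T_h-O_{\PP_1}\{\log(2m)\}$.
\end{proof}

\section{Proofs of Theorem \ref{thm1} and Theorem \ref{thm2}(b)}

\begin{proof}[Proof of Theorem \ref{thm1}]
Put $b=\sqrt{\tau r}$, $u=\min(2b,1)$, $w_j=1(U_j\ge ut_J)$ and $g=1-\beta-(u-b)_+^2$. We claim that $g>(1-u^2)/2$. If $b\le1/2$, this reads $b^2>\beta-1/2$, which holds in Region I. If $b>1/2$, it reads $(1-b)_+^2<1-\beta$. This is immediate for $\beta\le3/4$ and is the defining condition of Region I for $\beta>3/4$.

With probability tending to one, $J^{g+o(1)}$ associated variants and at most $J^{1-u^2+o(1)}$ others are selected. The standardized score is then conditionally normal with unit variance, and its mean is at least a positive power of $J$.
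\end{proof}

In Region II, $\sqrt\tau a+\sqrt{1-\beta}<1$. This gives $\sqrt\tau x_1<1$. It also gives $\beta>2\sqrt\tau a-\tau r$, and hence $x_0>\sqrt\tau$. Expanding (\ref{eq:kappa}),
\begin{equation}\label{eq:psi}
\psi(x)=v(x)^2-2a(x-x_0),\qquad v(x)=(x-\sqrt\tau)/\sqrt{1-\tau}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm2}(b)]
The vertex of $\psi$ exceeds $a$, so we can choose $x$ with $\max(a,x_0)<x<x_1$ and $\psi(x)<\kappa$. Take a small $\delta>0$ and put $z=(1+\delta-\sqrt\tau x)/\sqrt{1-\tau}$. With probability tending to one, the set $\mathcal K=\{j:x\le X_j/t_J\le x+\delta\}$ has at least $J^{1-\beta-(x-a)^2-o(1)}$ elements.

Say that a split succeeds if some $j\in\mathcal K$ satisfies
\[
z\le Z_j/t_J\le z+\delta,\qquad \max_{i\ne j}|U_i|<(1+\delta)t_J .
\]
Then $U_j\ge(1+\delta)t_J$, so $j$ is the selected variant. Moreover $V_j\ge\{v(x)-O(\delta)\}t_J$, so $1/p_s\ge J^{v(x)^2-O(\delta)}$.

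These events are disjoint for different $j$, and the two displayed conditions are independent given $X$. Since $\sqrt\tau a+\sqrt{1-\beta}<1$, the conditional probability given $X$ that $\max_i|U_i|<(1+\delta)t_J$ tends to one in probability. Thus, for $X$ in a set of probability tending to one, the conditional probability of success satisfies $\varpi\ge J^{-\psi(x)-O(\delta)}$, and $m\varpi\to\infty$.

By (F1), two given splits both succeed with conditional probability at most
\[
\varpi^2E\exp\{2|\varrho|\log(1/\varpi)\}=\varpi^2\{1+o(1)\},
\]
because $\log(1/\varpi)=O(\ell)=o(\sqrt n)$. By Chebyshev's inequality, the fraction of successful splits exceeds $\varpi/2$ with probability tending to one. Then (\ref{eq:psi}) gives $T_h\ge J^{2a(x-x_0)-O(\delta)}$, and the exponent is positive for small $\delta$.
\end{proof}

\section{Proofs of Theorem \ref{thm2}(a), Theorem \ref{thm4} and Corollary \ref{cor}}

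Assume $\tau r<\rho^*(\beta)$, fix a split, and drop the index $s$. Given $\cT$, the events $j\in\cM$ are independent, with probabilities
\[
q_j=\frac{\epsilon L_{A_1}(U_j)}{1-\epsilon+\epsilon L_{A_1}(U_j)} .
\]
Also $V=N+A_21_{\cM}$, with $N$ independent of $(\cT,\cM)$. For $0\le t\le1$,
\[
JE_1q_j^2\le2JE\{\epsilon L_{A_1}(N)\}^{1+t}=2J^{1-\beta(1+t)+\tau rt(1+t)} .
\]
The exponent is negative for $t=1$ if $\beta\le3/4$, and for $1+t=1/(1-\sqrt{1-\beta})$ if $\beta>3/4$. We may therefore fix an arbitrarily small $\delta>0$ with $JE_1q_j^2\le J^{-2\delta}$ for large $J$.

Put $c=\delta/30$ and suppose that $m\le\exp(J^c)$. Call an event negligible if its probability is $O\{\exp(-J^{2c})\}$. Scale $F$ so that $|w|^2+2\,\mathrm{tr}(R^2)=1$, and define
\[
\cH=\{j:\iota_j>J^{-\delta}\},\qquad \cL=\{j:q_j>J^{-\delta}\}.
\]
Note that $|\cH|\le J^\delta$.

\medskip\noindent\emph{Step 1: signals outside $\cH$ barely move the statistic.}
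A sum of independent $[0,1]$ variables with total mean at most one exceeds $x\ge1$ with probability at most $(e/x)^x$. We apply this three times, the last time conditionally on $\cT$. Outside a negligible event,
\[
|\cL|\le J^{3c},\qquad \sum_{j\notin\cL}q_j^2\le J^{-\delta},\qquad |\cM\cap(\cH\setminus\cL)|\le J^{3c}.
\]
Let $b_j$ be the vector formed by $w_j$ and the $j$th column of $R^{1/2}$. Then $|b_j|^2\le2\sqrt{\iota_j}$, so $\sum_j|b_j|^4\le4$, and $|b_j|\le2J^{-\delta/4}$ for $j\notin\cH$. Also $|\sum_jx_jb_j|^2\le2|x|^2$ for every $x$.

Consider the sum of the $b_j$ over $\cM\setminus\cH$. The indices in $\cL$ contribute at most $2J^{3c-\delta/4}$ in norm. Given $\cT$, the remaining sum has mean of norm at most $\sqrt2J^{-\delta/2}$ and total variance at most $2J^{-\delta/2}$, by the Cauchy--Schwarz inequality. Put $\Delta=A_21_{\cM\setminus\cH}$. By (F3), outside a negligible event,
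\[
|w^T\Delta|+|R^{1/2}\Delta|\lesssim J^{3c-\delta/4}.
\]
With $V^\circ=V-\Delta=N+A_21_{\cM\cap\cH}$, we have
\[
F(V)-F(V^\circ)=w^T\Delta+|R^{1/2}\Delta|^2+2(R\Delta)^TN+2A_2(R\Delta)^T1_{\cM\cap\cH}.
\]
Here $|R\Delta|\le|R^{1/2}\Delta|$, and $|(R\Delta)^TN|\le J^{2c}|R\Delta|$ outside a negligible event. Therefore $|F(V)-F(V^\circ)|\le J^{-c}$ outside a negligible event.

\medskip\noindent\emph{Step 2: such a movement barely changes the tail.}
Let $f_t$ and $z_t$ be the upper $t$-quantiles of $F(N)$ and $N(0,1)$. We claim that, uniformly for $t\ge t_0=\exp(-2J^c)$,
\begin{equation}\label{eq:tail}
\PP\{F(N)\ge f_t-J^{-c}\}\le\{1+o(1)\}t .
\end{equation}
For $t\ge1/4$, this follows from the second part of (F2). That bound also shows that $f_{1/4}-f_{1/3}$ and $f_{1/3}-f_{1/2}$ are at least $1/C$. Hence the concave map in (F2) has slope at most $C$ to the right of $f_{1/3}$. For $t_0\le t<1/4$, the left side of (\ref{eq:tail}) is thus at most
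\[
\bar\Phi(z_t-CJ^{-c})\le t\exp\{CJ^{-c}(z_t+1)\}.
\]
Since $z_t\le2J^{c/2}$, the claim follows.

\medskip\noindent\emph{Step 3: signals in $\cH$.}
Let $B$ be the event that $\epsilon L_A(X_j)>J^{-2\delta}$ for some $j\in\cM\cap\cH$. Given $\cT$, the law of $V^\circ$ restricted to $B^c$ has density, relative to $N(0,I_J)$, equal to
\[
\prod_{j\in\cH}\Big[1-q_j+q_jL_{A_2}(v_j)\,1\{\epsilon L_{A_1}(U_j)L_{A_2}(v_j)\le J^{-2\delta}\}\Big]
\le(1+2J^{-2\delta})^{J^\delta}=1+o(1).
\]
With Steps 1 and 2, this shows that for $t\ge t_0$ the event $p\le t$, with $B$ and the negligible events removed, has probability at most $\{1+o(1)\}t$.

Let $\Omega$ be the event that, in every split, neither $B_s$ nor a negligible event occurs and $p_s>t_0$. The second part of (\ref{eq:dom}) holds, and a union bound gives
\[
\PP_1(\Omega^c)\le\PP_1\big(\textstyle\bigcup_sB_s\big)+o(1).
\]
It remains to show that the right side tends to zero.

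\medskip\noindent\emph{Step 4: the three cases.}
For Theorem \ref{thm4}(b), take $\delta\le d$. With probability tending to one, every $\cH$ is empty.

For the other two cases, note that $B_s$ requires an associated variant with $X_j/t_J>x_0-\delta/a$. With probability tending to one, all associated variants have $X_j/t_J\le x_1+\delta$. This event does not depend on the split. If $r<\rho_B(\beta)$, then $x_0>x_1$, and the two conditions are incompatible for small $\delta$. This proves Theorem \ref{thm4}(a).

For Theorem \ref{thm2}(a), take $\delta$ so small that $\mathcal X=[x_0-\delta/a,x_1+\delta]$ lies inside $(\sqrt\tau,1/\sqrt\tau)$, and put $\psi_\delta=\min_{\mathcal X}\psi$. We bound the expected number of $j\in\cM\cap\cH$ with $X_j/t_J\in\mathcal X$.

Consider first the indices with $U_j>t_J$. Given $X_j=xt_J$, this inequality has probability at most $J^{-(1-\sqrt\tau x)^2/(1-\tau)}$. Summing over all associated variants and using (\ref{eq:kappa}) gives an expected count $\lesssim J^{-\psi_\delta}$.

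Now let $U_j\le t_J$. Given $\cT$, the density of the event $\{j\in\cM,\ X_j=xt_J\}$ is at most
\[
C\epsilon L_A(xt_J)\,\phi\Big(\frac{xt_J-\sqrt\tau U_j}{\sqrt{1-\tau}}\Big)\le CJ^{2a(x-x_0)-v(x)^2}=CJ^{-\psi(x)},
\]
by (\ref{eq:psi}). These indices therefore contribute $\lesssim J^{\delta-\psi_\delta}$. Since $\psi_\delta\to\kappa^*$ as $\delta\to0$, a union bound over $J^\kappa$ splits completes the proof. \qed

\begin{proof}[Proof of Corollary \ref{cor}]
With probability tending to one, every one of polynomially many splits has $\max_j|U_j|\le\ell$ and at least $J/4$ indices with $|U_j|\ge1$. All influences are then $\lesssim1/\min(J_2,J/4)$, so Theorem \ref{thm4}(b) applies. After the extra p-value is added, $T_h$ is at least a fixed multiple of its value in Theorem \ref{thm2}(b).
\end{proof}

\section{Proof of Theorem \ref{thm3}(a)}

We replace $\PP_1$ by a statistically indistinguishable law whose likelihood ratio has no low-degree Hermite components. Separating a likelihood ratio by degree is familiar from the low-degree method (Kunisky et al., 2019). Here it is the high-degree part that we keep, because splitting damps it.

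Let $\|\cdot\|$ be the norm of $L^2(\phi)$, and write $Eg$ for $Eg(N)$. Put $I=[-t_J,t_J]$, $h=\epsilon(L_A-1)$ and $\eta=\beta+r-2a\in(0,\beta)$. Under $\PP_1$, the $X_j$ are independent with density $(1+h)\phi$. In Region III we have $x_1<1$ and $2a<1$, so Gaussian tail bounds give
\begin{equation}\label{eq:h}
\PP_1(X\in I^J)\to1,\qquad \sup_I|h|\le2J^{-\eta},\qquad \|h1_{I^c}\|\le CJ^{-1/2-\eta}.
\end{equation}

Let $e_i$ be the orthonormal Hermite polynomials, so that $L_b=\sum_ib^ie_i/\sqrt{i!}$. The operator $Kg(u)=Eg(\sqrt\tau u+\sqrt{1-\tau}N)$ is self-adjoint and satisfies $Ke_i=\tau^{i/2}e_i$. Cauchy's estimate for the function $b\mapsto L_b(x)$ on the circle $|b|=\sqrt i$, together with Stirling's formula, gives
\begin{equation}\label{eq:herm}
|e_i(x)|\le C(i+1)^{1/4}\exp\{x^2/4-(|x|/2-\sqrt i)_+^2\}.
\end{equation}

\begin{lemma}\label{lem:cert}
Let $0<\lambda'<\lambda^*$. There are $\delta>0$ and functions $\tilde h$ such that, with $H=K\tilde h$ and for large $J$:

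(i) $E\tilde h=0$, $\sup|\tilde h|\lesssim J^{-\delta}$ and $J\|h-\tilde h\|^2\to0$;

(ii) $\|H\|^2+\|H'\|^2+\|H''\|^2\le J^{-1-\lambda'}$;

(iii) $\sup H\le J^{-\lambda'}$.
\end{lemma}

\begin{proof}
Take $k<k_0$ close to $k_0$, put $D=\lfloor2k\ell\rfloor$, and let $\Pi$ be the projection onto polynomials of degree at most $D$. Take $y_1\in(y_*,1-(1-\tau)a)$ with $\sigma(y_1)<\omega(y_1)<-\lambda'$. Then fix
\[
0<\delta<\min\{\beta-1/2-\chi(k),\ \eta,\ \omega(y_1)-\sigma(y_1)\}.
\]
Define
\[
W(x)=J^{-1/2}e^{x^2/4}1_I(x),\qquad g=J^{-\delta}W\,1(|x|\ge2A).
\]
Then $W\le1$ and $\|g\|\lesssim J^{-1/2-\delta}$. By (\ref{eq:herm}), every polynomial $P$ of degree at most $D$ satisfies
\begin{equation}\label{eq:poly}
|P(x)|\lesssim\|P\|e^{x^2/4},\qquad \|P\,1(|x|\ge2A)\|\lesssim J^{-2(a-\sqrt k)^2}\|P\| .
\end{equation}
By duality, $\|\Pi g\|\lesssim J^{-2(a-\sqrt k)^2}\|g\|$. The Poisson tail bound gives
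\[
\|\Pi h\|^2\le\epsilon^2\sum_{i\le D}A^{2i}/i!\lesssim J^{-2\beta+2\chi(k)} .
\]
With (\ref{eq:h}), it follows that $\|\Pi(h1_I-g)\|\lesssim J^{-1/2-\delta-\delta'}$ for some $\delta'>0$.

Since $2A<t_J$, (\ref{eq:poly}) shows that the map $P\mapsto\Pi(P1_I)$ is within $o(1)$ of the identity in operator norm. Hence there is a polynomial $P$ of degree at most $D$ with
\[
\Pi(P1_I)=\Pi(h1_I-g),\qquad \|P\|\lesssim J^{-1/2-\delta-\delta'},\qquad |P|1_I\lesssim J^{-\delta-\delta'}W .
\]
Put $\tilde h=h1_I-g-P1_I$. Then $\Pi\tilde h=0$, and (i) follows from these bounds and (\ref{eq:h}).

For (ii), write $\tilde h=(1-\Pi)h+(1-\Pi)(\tilde h-h)$. The left side of (ii) is at most
\[
C\epsilon^2\sum_{i>D}i^2(\tau A^2)^i/i!+C\|h-\tilde h\|^2\sup_{i>D}i^2\tau^i .
\]
The first term is $\lesssim J^{-2\beta+2k\{1+\log(\tau r/k)\}}$ if $k\ge\tau r$, and $\lesssim J^{-2\beta+2\tau r}$ otherwise. As $k\to k_0$, its exponent tends to $-1-\lambda_1$. The second term is $\lesssim J^{-1-2k\log(1/\tau)}$. We have $2k_0\log(1/\tau)\ge\lambda_1$, with equality if $k_0\ge\tau r$, and by $\log x\le x-1$ at $x=\tau r/k_0$ otherwise. This proves (ii) for $k$ close enough to $k_0$.

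For (iii), put $y=\sqrt\tau u/t_J$. If $|y|\ge2$, then $H(u)\le K1_I(u)\le J^{-1}$. For $|y|\le2$, we use
\[
H\le K(\epsilon L_A1_I)+K(|P|1_I)-Kg .
\]
Bounding each integral by the maximum of its integrand shows that the first two terms are $\lesssim J^{\bar\sigma(y)}$ and $\lesssim J^{\omega(y)-\delta-\delta'}$, where
\[
\bar\sigma(y)=\max_{|x|\le1}\Big\{2ax-r-\beta-\frac{(x-y)^2}{1-\tau}\Big\}\le\sigma(y).
\]
If $|y|\le y_1$, both exponents are at most $\omega(y_1)<-\lambda'$.

Suppose that $y_1\le|y|\le2$. The maximizer in the definition of $\omega(y)$ has absolute value $\min\{2|y|/(1+\tau),1\}>2a$. Integrating near it gives $Kg(u)\ge J^{\omega(y)-\delta-o(1)}$, uniformly in $y$. Next, $\bar\sigma(y)\le\bar\sigma(|y|)$. The function $\omega-\bar\sigma$ equals $\omega-\sigma$ and increases on $[y_1,1-(1-\tau)a]$, and it equals $\eta$ beyond that interval. Thus $\bar\sigma(y)\le\omega(y)-\{\omega(y_1)-\sigma(y_1)\}$. By the choice of $\delta$, $Kg$ dominates the other two terms, and $H(u)\le0$.
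\end{proof}

We may assume $\lambda>0$. Fix $\lambda<\lambda''<\lambda'<\lambda^*$ and take $\tilde h$ from Lemma \ref{lem:cert}. Let $\tilde\PP$ have density $\prod_j\{1+\tilde h(X_j)\}$ relative to $\PP_0$. By (i), its squared Hellinger distance from $\PP_1$ is $O(J\|h-\tilde h\|^2)=o(1)$. It suffices to prove (\ref{eq:dom}) for $\tilde\PP$. Indeed, we may then intersect $\Omega$ with $\{d\PP_1/d\tilde\PP\le1+\varepsilon_J\}$, where $\varepsilon_J\to0$ slowly enough.

\medskip\noindent\emph{Step 1: a bound that is uniform over weights.}
Put $\zeta=J^{-\lambda''}$ and $H^*(u)=\sup_\theta\{H(u+\theta)-\zeta\theta^2\}$. We claim that
\begin{equation}\label{eq:star}
Ee^{H^*}\le1+o(1/J).
\end{equation}
Let $Q(u)=\sup_{|\theta|\le1/\ell}|H'(u+\theta)|$. If $|\theta|\le1/\ell$, then $H(u+\theta)-\zeta\theta^2\le H(u)+Q(u)^2/\zeta$. If $|\theta|>1/\ell$, then by (iii),
\[
H(u+\theta)-\zeta\theta^2\le-\zeta/(2\ell^2)\le H(u)+\ell^2H(u)^2/\zeta .
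\]
Hence $0\le H^*-H\le(Q^2+\ell^2H^2)/\zeta$.

Now $Q(u)^2$ is at most the integral of $\ell H'^2+H''^2$ over $[u-1/\ell,u+1/\ell]$. For $|u|\le\ell$, $\phi$ varies by a bounded factor on this interval. For $|u|>\ell$, we use $Q\le C$, which holds because $\tilde h$ is bounded. By (ii), $EQ^2\le CJ^{-1-\lambda'}$, and so $E(H^*-H)=o(1/J)$. Since $EH=0$, $|H|\le1$ and $H^*\le1$,
\[
Ee^{H^*}\le1+\|H\|^2+eE(H^*-H),
\]
which proves (\ref{eq:star}).

Put $z_J=\{2\log(mJ)\}^{1/2}$, so that $\zeta z_J^2\to0$. For every $\theta\in\mathbb R^J$ with $|\theta|^2\le z_J^2/\tau$,
\begin{equation}\label{eq:Xi}
\prod_j\{1+H(U_j+\theta_j)\}\le\Xi:=\exp\Big\{\sum_jH^*(U_j)+\zeta z_J^2/\tau\Big\},\qquad E_0\Xi\le1+o(1).
\end{equation}

\medskip\noindent\emph{Step 2: the law of the score.}
Fix a split and normalize its weights to $|w|=1$. Given $\cT$, let $M$ be the measure on $\mathbb R^J$ with density $\prod_j\{1+\tilde h(\sqrt\tau U_j+\sqrt{1-\tau}v_j)\}\phi(v_j)$. Then $\tilde\PP(w^TV\in B)=E_0M(w^Tv\in B)$ for every Borel set $B$. Translating $v$ by $zw$ gives
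\begin{equation}\label{eq:tilt}
M(w^Tv-z\in B)=e^{-z^2/2}\prod_j\{1+H(U_j+\theta_j)\}\ E\{e^{-zS}1(S\in B)\}.
\end{equation}
Here $\theta=z\{(1-\tau)/\tau\}^{1/2}w$ and $S=\sum_jw_jN_j'$, where the $N_j'$ are independent with densities proportional to $[1+\tilde h\{\sqrt\tau(U_j+\theta_j)+\sqrt{1-\tau}v\}]\phi(v)$.

By (i), these densities lie between $(1-\varepsilon)\phi$ and $(1+\varepsilon)\phi$ for a deterministic $\varepsilon\to0$. So $N_j'$ is standard normal with probability $1-\varepsilon$, and otherwise has a density at most $2\phi$. Condition on the set $\mathcal B$ of indices of the second kind. By Markov's inequality, $\sum_{j\in\mathcal B}w_j^2\le\sqrt\varepsilon$ with probability at least $1-\sqrt\varepsilon$. In that case $S$ has an independent normal component of variance at least $1-\sqrt\varepsilon$. In the other case, (F4) bounds its density by $C$. Thus the density of $S$ is at most $\{1+o(1)\}/\sqrt{2\pi}$.

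Let $B$ shrink to zero in (\ref{eq:tilt}) and apply (\ref{eq:Xi}). The $\tilde\PP$-density of $w^TV$ is at most $\{1+o(1)\}\phi(z)$, uniformly for $|z|\le z_J$. Taking $z=\pm z_J$ and $B$ a half-line instead gives $\tilde\PP(|w^TV|>z_J)\le3/(mJ)$. Hence (\ref{eq:dom}) holds for $\tilde\PP$ with $\Omega=\{\max_s|w_s^TV_s|\le z_J\}$. \qed

\section{Proof of Theorem \ref{thm3}(b)}

We use weights $w_j=\theta(U_j)$ for a function $\theta$ on the real line. If all weights vanish, any two-sided score test may be used. Define the split likelihood ratio, in the sense of Wasserman et al.\ (2020), by
\[
\cE=\prod_j\cE_j,\qquad \cE_j=\exp\{\theta(U_j)V_j-\theta(U_j)^2/2\}.
\]
Since $2\bar\Phi(|z|)\le e^{-z^2/2}$, the two-sided p-value satisfies $1/p\ge\cE$. Put $f(x)=E(\cE_j\mid X_j=x)$. Then $f\phi$ is the density of
\begin{equation}\label{eq:f}
\sqrt\tau N+\sqrt{1-\tau}\,\{\theta(N)+N'\},
\end{equation}
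where $N'$ is an independent copy of $N$. The truncation argument in the next lemma follows Chatterjee and Diaconis (2018), with (F1) added to handle the dependence between splits.

\begin{lemma}\label{lem:avg}
Let $0<\gamma\le\lambda_0<\lambda$. Suppose that $\sup|\theta|\le Ct_J$, $f\ge1/2$, and
\[
JE\theta^2\lesssim J^{\lambda_0},\qquad JE(\sqrt f-1)^2\lesssim1,\qquad \Gamma:=JE\{h1_I(f-1)\}=J^{\gamma+o(1)}.
\]
With $m$ and $n$ as in Theorem \ref{thm3}(b), $\PP_1(T_h\ge e^{\Gamma/2}/2)\to1$. In particular, the procedure is powerful.
\end{lemma}

\begin{proof}
For $f\ge1/2$, both $f-1-\log f$ and $(\log f)^2$ are at most $C(\sqrt f-1)^2$. Also $Ef=1$, $f\le2(\sqrt f-1)^2+2$ and $J\PP(N\notin I)\le1$. It follows from (\ref{eq:h}) that, under $\PP_1$, the sum $\sum_j1_I(X_j)\log f(X_j)$ has mean at least $\Gamma-J^{o(1)}$ and variance $\lesssim1$. Hence, with probability tending to one,
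\begin{equation}\label{eq:mean}
E(\cE\mid X)=\prod_jf(X_j)\ge e^{\Gamma/2}.
\end{equation}

Put $\nu=1+1/\ell$. Then $E_0\cE_j^\nu=E\exp\{\nu(\nu-1)\theta^2/2\}\le1+CE\theta^2$. The remainder $\cE_j^\nu-1-\nu(\cE_j-1)$ is nonnegative, and its null mean is at most $CE\theta^2$. Since $|h1_I|\le1$ and $E(h1_I)\le1/J$,
\[
E_1\{\cE_j^\nu1_I(X_j)\}\le E_0[\cE_j^\nu\{1+(h1_I)(X_j)\}]\le1+CE\theta^2+(1+2\Gamma)/J .
\]
Fix $\lambda_0<\lambda'<\lambda''<\lambda$. Multiplying over $j$ and using Markov's inequality shows that $E(\cE^\nu\mid X)\le\exp(J^{\lambda'})$ with probability tending to one.

Condition on an $X$ that satisfies this bound and (\ref{eq:mean}), and put $\mathcal R_s=\cE^{(s)}/\prod_jf(X_j)$, where $\cE^{(s)}$ is the value of $\cE$ in split $s$. This is a function of $Z_s$ with mean one. By H\"older's inequality,
\[
E\mathcal R_s^{1+t}\le\exp(t\ell J^{\lambda'}),\qquad 0\le t\le1/\ell .
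\]
Let $b=\exp(J^{\lambda''})$ and $\bar{\mathcal R}_s=\mathcal R_s1(\mathcal R_s\le b)$. Then $1\ge E\bar{\mathcal R}_s\ge1-\exp(J^{\lambda'})b^{-1/\ell}\to1$. For $s\ne s'$, (F1) and $n\ge J^{2\lambda}$ give
\[
E(\bar{\mathcal R}_s\bar{\mathcal R}_{s'})\le E\exp(2|\varrho|\ell J^{\lambda'})+b^2\,\PP(|\varrho|>1/\ell)\to1 .
\]
Finally, $E\bar{\mathcal R}_s^2/m\le b/m\to0$. Thus $m^{-1}\sum_s\bar{\mathcal R}_s\to1$ in conditional probability, and the lemma follows from (\ref{eq:mean}).
\end{proof}

It remains to construct $\theta$ with $\lambda_0$ arbitrarily close to $\lambda^*$.

\medskip\noindent\emph{Case 1: $\lambda_1\le\lambda_2$.}
Write $\gamma_1=\chi(k)-\beta+1/2$. If $k_0\ge\tau r$, take $k$ slightly above $k_0$ and $\gamma=\gamma_1$. Otherwise, take $k=\tau r$ and a small $\gamma\in(0,\gamma_1)$. In both situations
\[
\lambda_0=2(\gamma-\gamma_1)+2k\log(1/\tau)
\]
can be made arbitrarily close to $\lambda_1$, with $0<\gamma\le\lambda_0$.

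We can also arrange that $\lambda_0+4k<1$. If $k_0<\tau r$, then $\lambda_1+4\tau r<4\beta-2<1$. If $k_0\ge\tau r$, then $\lambda_1\le\lambda_2<1/2-(1+\tau)k_0$. Together with $\log(1/\tau)\ge1-\tau$, this gives
\[
\lambda_1+4k_0\le k_0\{4\log(1/\tau)+2+2\tau\}<1 .
\]

Let $D=2\lceil k\ell\rceil$ and $t=J^{-1/2+\gamma-\gamma_1}\tau^{-D/2}$, so that $Jt^2=J^{\lambda_0+o(1)}$. The even polynomial $e_D$ is positive outside $[-2\sqrt D,2\sqrt D]$, which contains all its zeros. On that interval, (\ref{eq:herm}) gives $t|e_D|\lesssim J^{(\lambda_0-1)/2+2k}\to0$. Hence $1+te_D\ge1/2$, and $(1+te_D)\phi$ is a symmetric probability density.

Let $\mathsf T$ be the increasing map for which $\mathsf T(N)$ has this density, and put
\[
\theta(u)=\{\tau/(1-\tau)\}^{1/2}\{\mathsf T(u)-u\}.
\]
By (F5), $JE\theta^2\lesssim J^{\lambda_0}$. By (\ref{eq:f}),
\[
f=K(1+te_D)=1+t\tau^{D/2}e_D\ge1/2,\qquad JE(\sqrt f-1)^2\le Jt^2\tau^D\le1 .
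\]
Stirling's formula gives $E(he_D)=\epsilon A^D/\sqrt{D!}=J^{-1/2+\gamma_1+o(1)}$. By (\ref{eq:h}), restricting $h$ to $I$ changes this by $O(J^{-1/2-\eta})$. Thus $\Gamma=J^{\gamma+o(1)}$.

To bound $\theta$, put $b=4\sqrt D$. We check that $\PP\{\mathsf T(N)>x\}\le\bar\Phi(x-b)$ for all $x$. For $x\ge b$, this holds because (\ref{eq:herm}) gives $1+te_D\le L_b$ on $[b,\infty)$. For $0\le x<b$, the left side is at most $1/2$. For $x<0$, we have $\PP\{\mathsf T(N)\le x\}\ge\Phi(x)/2\ge\Phi(x-b)$. Hence $\mathsf T(u)\le u+b$. Since $\mathsf T$ is odd, $\sup|\theta|\le Ct_J$, and Lemma \ref{lem:avg} applies.

\medskip\noindent\emph{Case 2: $\lambda_2<\lambda_1$.}
Take $y$ slightly below $y_*$, and put $\lambda_0=-\omega(y)$ and $\gamma=\sigma(y)-\omega(y)$. Then $0<\gamma\le\lambda_0<1/2$, and $\lambda_0$ is close to $\lambda_2$. Let $\mathcal W$ be the interval with left endpoint zero and normal probability $\varepsilon=J^{\lambda_0-1}$, and put
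\[
\theta(u)=1_{\mathcal W}(u)\,(yt_J-\sqrt\tau u)/\sqrt{1-\tau}.
\]
The two conditions on $\theta$ in Lemma \ref{lem:avg} are immediate. Let $f_y\phi$ be the $N(yt_J,1-\tau)$ density. By (\ref{eq:f}),
\[
f(x)=1-\PP(U_j\in\mathcal W\mid X_j=x)+\varepsilon f_y(x),
\]
and the middle term is at most $C\varepsilon$ in absolute value. In particular, $f\ge1/2$. Since $y+(1-\tau)a<1$, we have $E(h1_If_y)=J^{\sigma(y)+o(1)}+O(\epsilon)$. Also $E|h|\le2\epsilon$, so
\[
\Gamma=J^{\lambda_0+\sigma(y)+o(1)}+O(J^{\lambda_0-\beta})=J^{\gamma+o(1)} .
\]

Finally, $(\sqrt f-1)^2\le C\{\varepsilon^2+\min(\varepsilon f_y,\varepsilon^2f_y^2)\}$ and $J\varepsilon^2\le1$. On $I$, the definition of $\omega$ gives $J\varepsilon f_y\phi\le C(J\phi)^{1/2}$. Hence $JE(\varepsilon^2f_y^21_I)\le Ct_J$. Outside $I$,
\[
JE(\varepsilon f_y1_{I^c})\le2J^{\lambda_0-(1-y)^2/(1-\tau)}\le2 .
\]
Thus $JE(\sqrt f-1)^2\lesssim1$, and Lemma \ref{lem:avg} applies again. \qed

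\section*{References}
\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}
\item Anderson, T. W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. \emph{Proc. Amer. Math. Soc.} 6, 170--176.
\item Carbery, A. and Wright, J. (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. \emph{Math. Res. Lett.} 8, 233--248.
\item Chakraborty, A., Lee, J. and Katsevich, E. (2026). Power of masking methods for adaptive testing in a multivariate normal means problem. arXiv:2601.07764.
\item Chatterjee, S. and Diaconis, P. (2018). The sample size required in importance sampling. \emph{Ann. Appl. Probab.} 28, 1099--1135.
\item Cox, D. R. (1975). A note on data-splitting for the evaluation of significance levels. \emph{Biometrika} 62, 441--444.
\item DiCiccio, C. J., DiCiccio, T. J. and Romano, J. P. (2020). Exact tests via multiple data splitting. \emph{Statist. Probab. Lett.} 166, 108865.
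\item Donoho, D. and Jin, J. (2004). Higher criticism for detecting sparse heterogeneous mixtures. \emph{Ann. Statist.} 32, 962--994.
\item Dunn, R., Ramdas, A., Balakrishnan, S. and Wasserman, L. (2023). Gaussian universal likelihood ratio testing. \emph{Biometrika} 110, 319--337.
\item Ehrhard, A. (1983). Sym\'etrisation dans l'espace de Gauss. \emph{Math. Scand.} 53, 281--301.
\item Guo, F. R. and Shah, R. D. (2025). Rank-transformed subsampling: inference for multiple data splitting and exchangeable p-values. \emph{J. R. Stat. Soc. B} 87, 256--286.
\item Guo, W. and Romano, J. P. (2017). Analysis of error control in large scale two-stage multiple hypothesis testing. arXiv:1703.06336.
\item Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.} 58, 13--30.
\item Ingster, Yu. I. (1997). Some problems of hypothesis testing leading to infinitely divisible distributions. \emph{Math. Methods Statist.} 6, 47--69.
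\item International Schizophrenia Consortium (2009). Common polygenic variation contributes to risk of schizophrenia and bipolar disorder. \emph{Nature} 460, 748--752.
\item Kunisky, D., Wein, A. S. and Bandeira, A. S. (2019). Notes on computational hardness of hypothesis testing: predictions using the low-degree likelihood ratio. arXiv:1907.11636.
\item Liu, Y. and Xie, J. (2020). Cauchy combination test: a powerful test with analytic p-value calculation under arbitrary dependency structures. \emph{J. Amer. Statist. Assoc.} 115, 393--402.
\item Meinshausen, N., Meier, L. and B\"uhlmann, P. (2009). P-values for high-dimensional regression. \emph{J. Amer. Statist. Assoc.} 104, 1671--1681.
\item Nelson, E. (1973). The free Markoff field. \emph{J. Funct. Anal.} 12, 211--227.
\item Ota, H. (2026). Fixed-level calibration of the Cauchy combination test. arXiv:2603.22668.
\item Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. \emph{Ann. Probab.} 22, 1679--1706.
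\item Rudelson, M. and Vershynin, R. (2015). Small ball probabilities for linear images of high-dimensional distributions. \emph{Int. Math. Res. Not.} 2015, 9594--9617.
\item Talagrand, M. (1996). Transportation cost for Gaussian and other product measures. \emph{Geom. Funct. Anal.} 6, 587--600.
\item Vovk, V. (2020). A note on data splitting with e-values. arXiv:2008.11474.
\item Vovk, V., Wang, B. and Wang, R. (2022). Admissible ways of merging p-values under arbitrary dependence. \emph{Ann. Statist.} 50, 351--375.
\item Vovk, V. and Wang, R. (2020). Combining p-values via averaging. \emph{Biometrika} 107, 791--808.
\item Wasserman, L., Ramdas, A. and Balakrishnan, S. (2020). Universal inference. \emph{Proc. Natl. Acad. Sci. USA} 117, 16880--16890.
\item Wu, Z., Sun, Y., He, S., Cho, J., Zhao, H. and Jin, J. (2014). Detection boundary and higher criticism approach for rare and weak genetic effects. \emph{Ann. Appl. Stat.} 8, 824--851.
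\item Zhao, Y. and Sun, L. (2020). A stable and adaptive polygenic signal detection method based on repeated sample splitting. arXiv:2008.02442.
\end{list}

\end{document}
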